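\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}
\usetikzlibrary{automata,arrows}

\newtheorem{theorem}{Theorem}
\newcommand{\age}{\Delta}
\newcommand{\pibar}{\bar{\pi}}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\prob}[1]{\mathrm{P}[#1]}
\newcommand{\Ecal}{\mathcal{E}}

\begin{document}

\title{Waiting for a Fresh Update: A Short Proof of the Multi-Source M/M/1 FCFS Age Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent Poisson sources update a monitor by way of a shared, stable, first-come-first-served M/M/1 queue. We give an elementary proof of the Kaul--Yates formula for the average age of information (AoI) of each source. The average age is the mean time until the next update of that source has been both generated and delivered. The server is either busy or idle during this time. The busy part is found by counting updates, and the idle part from two scalar equations. The proof needs no transforms, transient distributions, or buffer truncation.
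\end{abstract}

\section{Introduction}
A monitor that tracks a remote source always acts on old information. The Age of Information (AoI) measures how old: it is the time since the source generated the newest update that the monitor holds \cite{KYG}. When several sources share a queue, the age of each one depends on the traffic of the others. For the stable first-come-first-served (FCFS) M/M/1 queue, Kaul and Yates \cite{KY} expressed this dependence in closed form.

Existing analyses of this system follow either a vector of ages attached to the queue positions or a pair of consecutive updates of one source. The first route leads to a large linear system. The second requires the transient behavior of the queue between the two updates. In this work we instead fix a time and wait until the monitor receives an update generated after it. The total work served during this wait is easy to count, so the only quantity left to find is the time for which the server is idle.

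The result is a self-contained proof of \cite[Theorem~2]{KY}, stated here as Theorem~\ref{thm:main}, for any number of sources and any total load below one. It occupies Sections~\ref{sec:fresh} and~\ref{sec:analysis} and a few lines of algebra in the Appendix. The only queueing result it quotes is that the M/M/1 backlog converges to its geometric stationary distribution. It also gives a meaning to each of the three terms of the formula.

\subsection{Prior Work}
The average age of the single-source M/M/1 queue was found in \cite{KYG}. Multiple sources were treated in \cite{YK12,YK19}, with an error that was identified in \cite{MLC}. The corrected analysis in \cite{MLC} uses the transient distribution of the M/M/1 queue, expressed through Bessel functions. The closed form in \cite{KY} comes from applying the stochastic hybrid system theorem of \cite{YK19} to a queue of capacity $m$. This gives $(m+1)(m+2)/2$ linear equations, which are reduced to an inhomogeneous second-order recurrence and solved before letting $m\to\infty$.

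The shortest earlier derivation we know is that of Inoue and Takine \cite{IT}, who also allow general service times. They combine three known results: a formula for the age distribution in terms of delay and peak age \cite{IMTT}, the Pollaczek--Khinchine formula, and the double Laplace transform of the transient M/G/1 workload. This yields the transform of the age, and the mean follows by differentiating through an implicitly defined function. The method was extended to a renewal source with Poisson background traffic in \cite{IM}. These papers determine the whole age distribution. We seek only the mean, and our proof of Theorem~\ref{thm:main} uses none of the three results.

The idea of looking forward to a fresh update is not new. Champati, Al-Zubaidy and Gross \cite{CAG} studied the event that the age at time $t$ exceeds $x$, for a periodic source, by tagging the first arrival from time $t-x$ onward. Dadlani et al.\ \cite[Section~III-B]{DKAN} observed that the stationary age is distributed as the time to the first fresh departure. They combined this with first-step analysis for a single source with unreliable parallel servers. Theorem~\ref{thm:fresh} is this observation, proved here without assuming a stationary start. Our first-passage argument is the classical one for the gambler's ruin and for busy periods \cite{Feller,Asmussen}. What we add is the split of the wait into busy and idle time, which makes the multi-source calculation elementary.

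\subsection{System Model}
Sources $1,\ldots,N$ generate updates as independent Poisson processes of rates $\lambda_1,\ldots,\lambda_N>0$. Each update is stamped with its generation time, immediately joins an FCFS queue with unlimited room, and reaches the monitor when its service ends. Service times are exponential with rate $\mu$, independent of each other and of the arrivals. We fix a source $i$ and write $\lambda=\sum_j\lambda_j$ and $\lambda_{-i}=\lambda-\lambda_i$. The loads are $\rho_i=\lambda_i/\mu$, $\rho_{-i}=\lambda_{-i}/\mu$, and $\rho=\lambda/\mu<1$.

Let $q(t)$ be the number of updates in the system and $\pi_k(t)=\prob{q(t)=k}$. The Markov chain $q(t)$ has stationary distribution
\begin{equation}\label{eq:pi}
\pibar_k=(1-\rho)\rho^k,\qquad k\ge0,
\end{equation}
and $\pi_k(t)\to\pibar_k$ from any initial distribution \cite{Asmussen}.

Let $u_i(t)$ be the largest source $i$ timestamp that the monitor holds at time $t$. The age is $\age_i(t)=t-u_i(t)$ and, as in \cite{KY}, the average age is $\age_i=\lim_{t\to\infty}\E{\age_i(t)}$. All timestamps present at time $0$ are at most $0$. We assume that, for some constant $C$,
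\begin{equation}\label{eq:init}
\E{\age_i(0)}<\infty,\qquad \pi_k(0)\le C\pibar_k\quad\text{for all }k.
\end{equation}
This allows every fixed initial state, as well as a stationary initial backlog.

\section{Fresh Updates for AoI}\label{sec:fresh}
For $s\ge0$, consider the first source $i$ update generated after time $s$, and let $s+T(s)$ be its delivery time. By memorylessness, the distribution of $T(s)$ given $q(s)=k$ does not depend on $s$. We define
\[
G_k(x)=\prob{T(s)>x\mid q(s)=k},\qquad
\tau_k=\int_0^\infty G_k(x)\,dx.
\]
Thus $\tau_k$ is the mean wait for a fresh update when the backlog is $k$.

\begin{theorem}\label{thm:fresh}
If \eqref{eq:init} holds and $\sum_k\pibar_k\tau_k<\infty$, then the limit $\age_i$ exists and
\begin{equation}\label{eq:fresh}
\age_i=\sum_{k=0}^\infty\pibar_k\tau_k.
\end{equation}
\end{theorem}
\begin{proof}
Let $0\le x\le t$. We have $\age_i(t)<x$ exactly when some source $i$ update generated after $t-x$ has been delivered by time $t$. Under FCFS, this happens exactly when the first such update has been delivered. Hence
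\begin{equation}\label{eq:events}
\{\age_i(t)\ge x\}=\{T(t-x)>x\}.
\end{equation}
Taking probabilities and integrating over $x$ gives
\[
\E{\min(\age_i(t),t)}=\sum_{k=0}^\infty\int_0^t\pi_k(t-x)\,G_k(x)\,dx.
\]
Since $\pibar$ is stationary, the bound in \eqref{eq:init} persists: $\pi_k(s)\le C\pibar_k$ for all $s\ge0$. By dominated convergence, the right side tends to $\sum_k\pibar_k\tau_k$.

The remainder $(\age_i(t)-t)^+=(-u_i(t))^+$ is at most $\age_i(0)$, and it vanishes once $t\ge T(0)$. Since $T(0)$ is finite almost surely, the mean of the remainder tends to zero.
\end{proof}

\section{Busy and Idle Time Analysis of Age}\label{sec:analysis}
Suppose that $q(0)=k$. The fresh update arrives at a time $X$ with mean $1/\lambda_i$ and is delivered at time $T=T(0)$. We write
\begin{equation}\label{eq:split}
\tau_k=B_k+I_k,
\end{equation}
where $B_k$ and $I_k$ are the mean times for which the server is busy and idle during $[0,T]$.

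Consider the busy time. During $[0,T]$ the server handles the $k$ updates present at time $0$, the $M$ updates that other sources send before $X$, the fresh update, and nothing else. Here $\E{M}=\lambda_{-i}\E{X}=\rho_{-i}/\rho_i$. The service times, including the residual one at time $0$, have mean $1/\mu$ and are independent of $M$. Therefore
\begin{equation}\label{eq:busy}
B_k=\frac1\mu\left(k+1+\frac{\rho_{-i}}{\rho_i}\right).
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=stealth',auto,semithick,node distance=2cm]
\node[state] (0) {$0$};
\node[state] (1) [right of=0] {$1$};
\node[state] (2) [right of=1] {$2$};
\node[circle] (3) [right of=2] {$\cdots$};
\path (0) edge[bend left] node {$\lambda_{-i}$} (1)
      (1) edge[bend left] node {$\lambda_{-i}$} (2)
      (2) edge[bend left] node {$\lambda_{-i}$} (3)
      (1) edge[bend left] node {$\mu$} (0)
      (2) edge[bend left] node {$\mu$} (1)
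      (3) edge[bend left] node {$\mu$} (2);
\foreach \k in {0,1,2}
  \draw[dashed] (\k) -- node[left] {$\lambda_i$} ++(0,-1.3);
\end{tikzpicture}
\caption{The backlog before the fresh update arrives. The dashed transitions represent that arrival and stop the chain.}
\label{fig:chain}
\end{figure}

Now consider the idle time. The server is busy from $X$ to $T$, so only the time before $X$ matters. Until $X$, the backlog moves up at rate $\lambda_{-i}$, moves down at rate $\mu$ when it is positive, and is stopped at rate $\lambda_i$, as in Figure~\ref{fig:chain}. Thus $I_k$ is the mean time that this stopped chain spends in state $0$. In particular, $I_k\le\E{X}<\infty$.

Let $z$ be the probability that the chain, started in state $1$, reaches $0$ before it is stopped. To reach $0$ from $k$, it must make $k$ successive descents by one level. The rates are the same in all positive states, so by the strong Markov property this has probability $z^k$. No idle time accrues before then, and so
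\begin{equation}\label{eq:idle}
I_k=z^kI_0.
\end{equation}
Only the two numbers $z$ and $I_0$ remain unknown. Conditioning on the first transition out of state $1$ and out of state $0$, respectively, gives
\begin{subequations}\label{eq:first}
\begin{align}
z&=\frac{\mu}{\lambda+\mu}+\frac{\lambda_{-i}}{\lambda+\mu}\,z^2,\label{eq:z}\\
I_0&=\frac1\lambda+\frac{\lambda_{-i}}{\lambda}\,zI_0.\label{eq:I0}
\end{align}
\end{subequations}

The Appendix solves \eqref{eq:first} and sums the series \eqref{eq:fresh}. The probability $z$ turns out to be
\begin{equation}\label{eq:E}
\Ecal_i=\frac{1+\rho-\sqrt{(1+\rho)^2-4\rho_{-i}}}{2\rho_{-i}},
\end{equation}
where we take the limiting value $\Ecal_i=1/(1+\rho)$ if $\rho_{-i}=0$. This yields the formula of \cite[Theorem~2]{KY}.

\begin{theorem}\label{thm:main}
Let independent Poisson sources share an FCFS M/M/1 queue with service rate $\mu$ and total load $\rho<1$, and let source $i$ have load $\rho_i>0$. From any fixed initial state, and more generally under \eqref{eq:init}, $\E{\age_i(t)}$ converges to
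\begin{equation}\label{eq:main}
\age_i=\frac1\mu\left[\frac{1-\rho}{(\rho-\rho_{-i}\Ecal_i)(1-\rho\Ecal_i)}+\frac1{1-\rho}+\frac{\rho_{-i}}{\rho_i}\right].
\end{equation}
\end{theorem}

The first term is the idle time during the wait for a fresh update. The second is the time to serve the existing backlog and the fresh update. The third is the time to serve the updates of other sources that arrive during the wait, ahead of the fresh update.

\section{Evaluation}
This section compares the argument with known results and is not needed for Theorem~\ref{thm:main}. When $\rho_{-i}=0$, the first term in the brackets of \eqref{eq:main} is $(1-\rho^2)/\rho$. We then obtain $\mu\age_i=1+1/\rho+\rho^2/(1-\rho)$, the single-source age of \cite{KYG}.

The argument also recovers the mean age of \cite{IT}, which shows that its brevity is not due to exponential service alone. Let source $i$ and the pooled other sources have independent service times distributed as $S_i$ and $S_{-i}$, with finite second moments. Set $\rho_{-i}=\lambda_{-i}\E{S_{-i}}$ and $\rho=\lambda_i\E{S_i}+\rho_{-i}<1$. Suppose that the system is stationary, with workload $V$ at time $0$. Then \eqref{eq:events} gives $\age_i=\E{T}$, and the mean busy time is $\E{V}+\E{S_i}+\rho_{-i}/\lambda_i$.

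Let $z(v)$ be the probability of emptying before $X$ from workload $v$. Successive descents give $z(v+w)=z(v)z(w)$. Since $e^{-\lambda v}\le z(v)\le e^{-\lambda_iv}$, it follows that $z(v)=e^{-\gamma v}$ for some $\gamma\in[\lambda_i,\lambda]$. Put $y=\E{e^{-\gamma S_{-i}}}$. Conditioning on the arrivals in $[0,v]$ gives $z(v)=e^{-\lambda_iv}e^{-\lambda_{-i}v(1-y)}$, so that
\begin{equation}\label{eq:gamma}
\gamma=\lambda-\lambda_{-i}\E{e^{-\gamma S_{-i}}}.
\end{equation}
Equation \eqref{eq:I0} holds with $y$ in place of $z$. Hence $I_0=1/\gamma$, and the mean idle time is $\E{e^{-\gamma V}}/\gamma$. The Pollaczek--Khinchine formula \cite{Asmussen} states that, for $s>0$,
\[
\E{e^{-sV}}=\frac{(1-\rho)s}{s-\lambda+\lambda_i\E{e^{-sS_i}}+\lambda_{-i}\E{e^{-sS_{-i}}}}.
\]
Setting $s=\gamma$ and using \eqref{eq:gamma}, we obtain
\[
\age_i=\E{V}+\E{S_i}+\frac{\rho_{-i}}{\lambda_i}+\frac{1-\rho}{\lambda_i\E{e^{-\gamma S_i}}},
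\]
which is \cite[Corollary~1]{IT}.

\section{Conclusion}
In the stable multi-source FCFS M/M/1 queue, the average age of a source is the mean wait for a fresh update. Splitting this wait into busy and idle time reduces the Kaul--Yates formula to a count of updates, a quadratic equation, a linear equation, and an average over the geometric backlog.

\section*{Appendix: Proof of Theorem~\ref{thm:main}}
\begin{proof}
By \eqref{eq:z}, $z$ is a root of
\[
f(x)=\rho_{-i}x^2-(1+\rho)x+1.
\]
If $\rho_{-i}=0$, then $z=1/(1+\rho)$. Otherwise, $f(1)=-\rho_i<0$ shows that the larger root exceeds $1$, so the probability $z$ is the smaller root. In both cases $z=\Ecal_i$.

Since $I_0$ is finite, \eqref{eq:I0} gives $I_0=1/(\lambda-\lambda_{-i}\Ecal_i)$. By \eqref{eq:split}, \eqref{eq:busy} and \eqref{eq:idle},
\begin{equation}\label{eq:tau}
\tau_k=\frac1\mu\left[\frac{\Ecal_i^k}{\rho-\rho_{-i}\Ecal_i}+(k+1)+\frac{\rho_{-i}}{\rho_i}\right].
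\end{equation}
The geometric distribution \eqref{eq:pi} satisfies
\[
\sum_{k=0}^\infty\pibar_k\Ecal_i^k=\frac{1-\rho}{1-\rho\Ecal_i},\qquad
\sum_{k=0}^\infty\pibar_k(k+1)=\frac1{1-\rho}.
\]
Averaging \eqref{eq:tau} term by term shows that $\sum_k\pibar_k\tau_k$ is finite and equals the right side of \eqref{eq:main}. Theorem~\ref{thm:fresh} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{KYG} S.~K. Kaul, R.~D. Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.

\bibitem{KY} S.~K. Kaul and R.~D. Yates, ``Timely updates by multiple sources: The M/M/1 queue revisited,'' arXiv:2002.02817, 2020.

\bibitem{YK12} R.~D. Yates and S.~K. Kaul, ``Real-time status updating: Multiple sources,'' in \emph{Proc. IEEE ISIT}, 2012.

\bibitem{YK19} R.~D. Yates and S.~K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp. 1807--1827, 2019.

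\bibitem{MLC} M.~Moltafet, M.~Leinonen, and M.~Codreanu, ``On the age of information in multi-source queueing models,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~8, pp. 5003--5017, 2020.

\bibitem{IT} Y.~Inoue and T.~Takine, ``Exact analysis of the age of information in the multi-source M/GI/1 queueing system,'' arXiv:2404.05167, 2024.

\bibitem{IMTT} Y.~Inoue, H.~Masuyama, T.~Takine, and T.~Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp. 8305--8324, 2019.

\bibitem{IM} Y.~Inoue and M.~Mandjes, ``Characterizing the age of information with multiple coexisting data streams,'' arXiv:2404.15623, 2024.

\bibitem{CAG} J.~P. Champati, H.~Al-Zubaidy, and J.~Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop systems with periodic arrivals,'' arXiv:1910.09949, 2019.

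\bibitem{DKAN} A.~Dadlani, M.~Senthil Kumar, O.~Ardakanian, and I.~Nikolaidis, ``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.

\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd~ed. Wiley, 1968.

\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. Springer, 2003.
\end{thebibliography}

\end{document}
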